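# Mean curvature decides when the score spectrum misreads the dimension of the data manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stanczuk, Batzolis, Deveney and Schönlieb estimate the dimension $k$ of a data manifold in $\mathbb R^d$ from the largest gap in the singular values of a matrix of score vectors. Their justification lets the noise level $\sigma$ tend to zero. We ask at what noise level the estimator first fails, and what it returns then. For uniform data on a high-dimensional manifold with mean curvature vector $H$, there is a sharp transition. The output is $k$ while $\sigma|H|$ is below an explicit constant, which is $\sqrt3$ when many score vectors are used. Above that constant the output is $d-1$, even for the exact score. On a manifold of reach $\tau$ this can happen at $\sigma\asymp\tau/k$. Under a volume bound, subtracting the mean score vector restores the correct answer up to $\sigma\asymp\tau/\sqrt k$, and no method that tolerates a small score error can do better. The main tool is an operator-norm estimate for the Jacobian of the denoiser, with absolute constants and optimal dependence on $k$.

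## 1 Introduction

High-dimensional data are often modelled as lying on a manifold of much lower dimension. Stanczuk et al. [1] showed how to read this dimension from a diffusion model. They perturb a data point many times, evaluate the score at each perturbed point, and locate the largest drop in the singular values of the resulting matrix. At small noise the score is nearly normal to the manifold, so the drop should occur at the codimension.

The theorem in [1] concerns a fixed point in a tubular neighbourhood as $\sigma\to0$. The method, however, is run at fixed $\sigma$ with $k$ in the tens or hundreds, and its query points lie at distance about $\sigma\sqrt d$ from the data point. The authors argue that errors in this regime are unlikely to produce a substantial overestimate, and therefore report the maximum estimate over many data points.

We determine what the method does in this regime. The score matrix turns out to be a Gaussian matrix in the normal space plus a rank-one term, given by the mean curvature and the gradient of the log-density. Once this term is large enough, the largest drop comes directly after the first singular value. The estimate then jumps to $d-1$, and the maximum over data points selects this failure.

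The dimension is still present in the score when this happens. Centering the matrix recovers it at noise levels larger by a factor of order $\sqrt k$, and we prove that this range is optimal.

## 2 Related Work

The competition between noise and curvature has been analysed for local PCA in [2]. For diffusion models, Kamkari et al. [3] and Yeats et al. [4] give other dimension estimators, justified in flat or small-noise regimes. Ventura et al. [5] apply random matrix theory to score Jacobians of linear manifolds. Osada [6] observes numerically that the spectral gap of the Hessian closes at large noise. Achilli et al. [7] discard the first singular value in their version of the method of [1], because it tends to be large. Our results give a geometric mechanism for such a value, and show that discarding it is not always enough.

The closest result on the Jacobian of the denoiser is due to Kharitenko et al. [8]. For a $C^3$ manifold, they show that inside a tubular neighbourhood it is within $O(\sigma|\ln\sigma|^3)$ of the derivative of the nearest-point projection. Their constant and admissible range of $\sigma$ depend on the manifold and the density. The appearance of mean curvature in the small-noise expansion of the score is also known [9, 10], with remainders that depend on the manifold. The transition studied here occurs when the mean curvature term is no longer small, so it requires remainders that are uniform in the dimensions. Ours have absolute constants and remain valid when $\sigma\sqrt d$ is much larger than the reach.

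Several proof ideas come from elsewhere. Localising the posterior through suprema of Gaussian processes follows Azangulov et al. [11]. We use the Bakry–Émery calculus [12], a Feynman–Kac treatment of variable curvature in the spirit of [13], and the Maurey–Pisier interpolation [14]. The outlier calculation is of the standard kind for spiked random matrices [15, 16].

## 3 Background: scores and manifolds

Let $\mathcal M\subset\mathbb R^d$ be a compact smooth submanifold without boundary, of dimension $1\le k<d$. Let the data distribution $\mu$ have a smooth positive density $p_0$ on $\mathcal M$. We write $P_x$ and $Q_x$ for the projections onto the tangent and normal spaces at $x$. The second fundamental form is $\mathrm{II}_x$, and $H(x)=\operatorname{tr}\mathrm{II}_x$ is the mean curvature vector. Thus a $k$-sphere of radius $r$ has $|H|=k/r$. The *reach* of $\mathcal M$ is the largest distance within which nearest points on $\mathcal M$ are unique.

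Let $p_\sigma$ be the density of $\mu*\mathcal N(0,\sigma^2I)$. The optimal denoiser $y\mapsto y+\sigma^2\nabla\ln p_\sigma(y)$ has Jacobian
$$J_\sigma=I+\sigma^2\nabla^2\ln p_\sigma .$$
Throughout, $Z\sim\mathcal N(0,I_d)$. A score model $\hat s$ is *$\varepsilon$-accurate at $x$* if
$$\sigma^2\,\mathbb E\,|\hat s(x+\sigma Z)-\nabla\ln p_\sigma(x+\sigma Z)|^2\le\varepsilon^2 .$$
The symbol $\|\cdot\|$ denotes the operator norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 4 Proposed Method: Centering the Score Matrix

**Algorithm.** The inputs are a model $\hat s$, a noise level $\sigma$, a point $x\in\mathcal M$ and an integer $K\ge d$.

1. Draw independent standard Gaussian vectors $Z_1,\dots,Z_K$.
2. Form $\hat S=\frac{\sigma}{\sqrt K}\,[\hat s(x+\sigma Z_1),\dots,\hat s(x+\sigma Z_K)]$.
3. *(Centered version only.)* Subtract the average column from every column.
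4. Compute the singular values $s_1\ge\dots\ge s_d$ and return $d-\arg\max_{1\le i<d}(s_i-s_{i+1})$.

Without step 3 this is the estimator $\hat k$ of [1], where $K=4d$. We call the centered estimator $\hat k_{\rm c}$. It needs no additional score evaluations. We write $S$ for the matrix in step 2 when $\hat s$ is the exact score, and put $G=[Z_1,\dots,Z_K]$.

## 5 Theoretical Analysis

For intuition, take a sphere of radius $r$. A posterior sample given $x+\sigma Z$ lies at squared distance about $2k\sigma^2$ from $x$. It therefore lies about $k\sigma^2/r$ below the tangent plane. This displacement is nearly the same for every $Z$, so all the normalised score vectors share a component of length $k\sigma/r$. In contrast, the tangent plane turns by only about $\sqrt k\,\sigma/r$ over the same distance. These two quantities give the two thresholds.

**Assumptions.** There are numbers $\tau>0$ and $h\ge k$ such that:

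1. The reach of $\mathcal M$ is at least $\tau$.
2. On $\mathcal M$, $|\nabla\ln p_0|\le k/\tau$ and $\|\operatorname{Hess}\ln p_0\|\le k/\tau^2$.
3. For every $y\in\mathcal M$, $\mu(B(y,\tau/8))\ge e^{-h}$.

These are in force throughout. For a uniform sphere of radius $\tau$ one can take $h=Ck$. A fourth assumption is used only where stated, and only at the base point $x$:

4. For all $y\in\mathcal M$, $\;\big|Q_x(y-x)-\tfrac12\mathrm{II}_x(P_x(y-x),P_x(y-x))\big|\le|y-x|^3/\tau^2$.

Our basic estimate involves neither $d$ nor any bound on derivatives of the curvature.

**Theorem 5.1 (Jacobian of the denoiser).** *Suppose $\sigma\sqrt h\le c\tau$. For every $x\in\mathcal M$ and $0\le t\le c^2\tau^2/\sigma^2$,*
$$\mathbb P\Big(\|J_\sigma(x+\sigma Z)-P_x\|>C\frac{\sigma\sqrt{k+t}}{\tau}\Big)\le Ce^{-t}.$$
*Moreover, $\big(\mathbb E\|J_\sigma(x+\sigma Z)-P_x\|^4\big)^{1/4}\le C\sigma\sqrt k/\tau$.*

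The Jacobian determines the score up to an additive constant. This constant is recorded by
$$b=\sigma\,\mathbb E\,\nabla\ln p_\sigma(x+\sigma Z).$$

**Theorem 5.2 (The score matrix).** *Suppose $\sigma\sqrt{h+\ln K}\le c\tau$.*

*(a) With probability at least $1-Ce^{-k}/K$,*
$$\Big\|S-\frac{b\mathbf 1^\top-Q_xG}{\sqrt K}\Big\|\le C\frac{\sigma\sqrt{k+\ln K}}{\tau}.$$

*(b) We have $|b|\le C\sigma k/\tau$. Under Assumption 4,*
$$\big|b-\sigma\big(H(x)+\nabla\ln p_0(x)\big)\big|\le C\sigma^2k^{3/2}/\tau^2 .$$

To describe the output of $\hat k$, consider a sequence of problems in which the manifold, the density and all parameters may vary. Suppose that $2\le k\le d-2$, that the model is $\varepsilon$-accurate at $x$, and that
$$K\to\infty,\qquad \frac{d-k}{K}\to\gamma\in[0,1),\qquad \frac{\sigma\sqrt{h+\ln K}}{\tau}\to0,\qquad\varepsilon\to0. \tag{1}$$
Let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law, supported between $\lambda_\pm=(1\pm\sqrt\gamma)^2$, with $\mathrm{MP}_0=\delta_1$. For $\alpha,\theta\ge0$ define
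$$F(\lambda)=\frac\alpha\lambda+(\theta+\gamma)\int\frac{\mathrm{MP}_\gamma(du)}{\lambda-u},$$
$$s_+^2=\sup\big(\{\lambda_+\}\cup\{\lambda>\lambda_+:F(\lambda)>1\}\big),\qquad s_-^2=\sup\big(\{0\}\cup\{0<\lambda<\lambda_-:F(\lambda)>1\}\big).$$

**Theorem 5.3 (The original estimator).** *Under (1), $\hat k\in\{k-1,k,d-1\}$ with probability tending to one. If $|b|\to\infty$, then $\mathbb P(\hat k=d-1)\to1$. If $|P_xb|^2\to\alpha$ and $|Q_xb|^2\to\theta$, put*
$$\Delta_{d-1}=s_+-1-\sqrt\gamma,\qquad\Delta_k=1-\sqrt\gamma-s_-,\qquad\Delta_{k-1}=s_- .$$
*Whenever one of these numbers, $\Delta_j$, is strictly the largest, $\mathbb P(\hat k=j)\to1$.*

In particular, $\hat k$ is consistent under (1) if $\sigma k/\tau\to0$. For uniform data the transition is explicit.

**Corollary 5.4 (Mean curvature threshold).** *Assume (1) and Assumption 4. Let $p_0$ be constant, $\sigma k^{3/4}/\tau\to0$ and $\sigma|H(x)|\to\eta\in[0,\infty]$. Put*
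$$\eta_\gamma=\Big(\frac{3-\gamma+\sqrt{(1-\gamma)(9-\gamma)}}2\Big)^{1/2}.$$
*If $\eta<\eta_\gamma$, then $\mathbb P(\hat k=k)\to1$. If $\eta>\eta_\gamma$, then $\mathbb P(\hat k=d-1)\to1$.*

Here $\eta_0=\sqrt3$. The choice $K=4d$ with $k\ll d$ gives $\eta_{1/4}\approx1.63$. Centering removes this transition.

**Theorem 5.5 (The centered estimator).** *Suppose $K\ge4d$, $\sigma\sqrt{h+\ln K}\le c\tau$, and the model is $\varepsilon$-accurate at $x$. Then*
$$\mathbb P(\hat k_{\rm c}\ne k)\le400\,\varepsilon^2+o(1),$$
*where the last term depends only on $K$ and tends to zero as $K\to\infty$.*

When $h+\ln K=O(k)$, this allows $\sigma$ of order $\tau/\sqrt k$. No other use of the model improves on that order.

**Theorem 5.6 (Optimality).** *Let $n\ge2$ and $d\ge2n$. There are manifolds $\mathcal M_2\subset\mathcal M_1\subset\mathbb R^d$, of dimensions $2n-2$ and $2n-1$, whose uniform distributions satisfy Assumptions 1–4 with $h=Cn$ and have the following property. For every $\sigma$, a single linear score model is $\varepsilon$-accurate for both distributions at every $x\in\mathcal M_2$, with*
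$$\varepsilon=\frac{2\tau^2}{n\sigma^2}.$$
*Any procedure that sees only this model, $\sigma$ and $x$ therefore errs with probability at least $1/2$ on one of the two distributions.*

All proofs are given in Appendix A.

## 6 Limitations

We assume an accurate score and do not analyse training. The error $\varepsilon^2$ is summed over all $d$ coordinates, which is demanding, although the upper bounds use it only to control $\|\hat S-S\|$. The constant $\eta_\gamma$ is exact but asymptotic, and $c,C$ are not optimised. Optimality is proved for $h+\ln K=O(k)$ and for a model at one noise level. We do not claim that the term $\ln K$ is necessary.

## 7 Examples

The following are consequences of the theorems; we ran no numerical experiments. In both examples $k\to\infty$, $d\ge k+2$, $\ln K=O(k)$, and the score is exact.

**Embedded spheres.** Take a uniform $k$-sphere of radius $r$ and $K\ge4d$. If $\sigma\sqrt k/r\to0$, Theorem 5.2(b) gives $b=\sigma H+o(\sigma k/r)$. The limiting outputs are as follows.

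| Noise level | $\hat k$ | $\hat k_{\rm c}$ |
|---|---|---|
| $\sigma k/r\to\eta<\eta_\gamma$ | $k$ | $k$ |
| $\sigma k/r\to\eta\in(\eta_\gamma,\infty]$ and $\sigma\sqrt k/r\to0$ | $d-1$ | $k$ |

For a sense of scale, [1] uses a $30$-sphere of radius $0.25$ in $\mathbb R^{100}$, with smallest noise level $0.01$. This gives $\sigma|H|=1.2$, against an asymptotic threshold of about $1.66$.

Spheres also show that the rate in Theorem 5.1 is optimal. For a centered sphere in $\mathbb R^{k+1}$, symmetry makes $y$ an eigenvector of $J_\sigma(y)$. Hence $\|J_\sigma(y)-P_x\|\ge|\sin\varphi\cos\varphi|$, where $\varphi$ is the angle between $x$ and $y=x+\sigma Z$. This angle is typically of order $\sigma\sqrt k/r$.

**A non-uniform torus.** Take the product of $k$ unit circles, with angles $\varphi_i$ and density proportional to $e^{k\cos\varphi_1}$. Assumptions 1–4 hold with $\tau=1$ and $h=O(k\ln k)$, and $|H|=\sqrt k$. Choose a base point with $\varphi_1=\pi/2$, and let $\sigma=a/k$ and $K/d\to\infty$. Then $\theta=\gamma=0$ and $\alpha=a^2$, so $s_+=\max(a,1)$ and $s_-=\min(a,1)$.

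The original estimator returns $k$ for $a<1/2$, $k-1$ for $1/2<a<2$, and $d-1$ for $a>2$. Discarding the first singular value gives $k-1$ for all $a>1/2$. The centered estimator returns $k$ for every fixed $a$.

## 8 Conclusions and further directions

Up to noise of order $\tau/\sqrt k$, curvature and non-uniformity affect the score matrix essentially through one vector. This vector breaks the largest-gap rule at an explicit threshold, and removing it gives the optimal range of noise levels. It would be interesting to find the exact breakdown constant of the centered estimator, and to test whether the large leading singular values seen in trained models measure the mean curvature of real data.

## Appendix A: Proofs

We rescale so that $\sigma=1$. Except in the proof of Theorem 5.6, we also translate so that $x=0$, write $P=P_0$ and $Q=Q_0$, and assume $\sqrt k\le\sqrt h\le c\tau$ with $c$ sufficiently small. Balls are open, and $B(r)=B(0,r)$.

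The posterior given the observation $z$ is
$$\nu_z(dy)\propto e^{z\cdot y-|y|^2/2}\mu(dy).$$
Let $m(z)$ be its mean. Differentiating under the integral shows that the score is $m(z)-z$ and that $J(z)=\nabla m(z)=\operatorname{Cov}(\nu_z)$. We write $\nu(f)$ for $\int f\,d\nu$. We use Gaussian concentration, the Sudakov–Fernique inequality and $1/4$-nets of spheres as in [19].

### Illustrative simple case

Let $\mathcal M$ be a linear subspace with improper density $e^{w\cdot y}$, where $w\in\mathcal M$. Then $\nu_z=\mathcal N(Pz+w,P)$. Hence $J=P$, $b=w$, and Theorem 5.2(a) holds with no error.

In general, we show that the weighted curvature of the posterior is close to that of this Gaussian outside a set of exponentially small posterior measure. We then show that this suffices to determine its covariance.

### Consequences of positive reach

For $y,y'\in\mathcal M$ and unit tangent vectors $u,v$, we have
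$$|Q_y(y'-y)|\le\frac{|y'-y|^2}{2\tau},\qquad|\mathrm{II}_y(u,v)|\le\frac1\tau,\qquad\|P_y-P_{y'}\|\le\frac{2|y-y'|}\tau. \tag{2}$$
The first two bounds are [17, Theorem 4.18] and [18, Proposition 6.1]. By [18, Proposition 6.3], the geodesic distance is at most $2|y-y'|$ when $|y-y'|\le\tau/2$. The derivative of $P_y$ along a unit tangent vector has norm at most $1/\tau$, which gives the third bound in that case. Otherwise the third bound is trivial.

For $y,y'\in\mathcal M$ of norm at most $\tau/4$, (2) gives $|Q(y-y')|\le\frac34|y-y'|$, and so
$$|y-y'|\le2|P(y-y')|. \tag{3}$$
Thus $P$ is an injective local diffeomorphism on $\mathcal M\cap B(\tau/4)$. Points of norm $\tau/4$ project to points of norm at least $\tau/8$. By connectedness, the image contains the tangent ball $B_k(\tau/8)$.

Let $\Phi$ be the inverse map on this ball. It is $2$-Lipschitz and has Jacobian in $[1,2^k]$. For $r\le\tau/8$,
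$$\Phi(B_k(r/2))\subset\mathcal M\cap B(r)\subset\Phi(B_k(r)).$$
By Assumption 2, the density of $\mu$ in this chart varies by a factor of at most $e^{Ck}$.

It follows that $\mu(B(r))/\mu(B(\sqrt k))\le(Cr/\sqrt k)^k$ for $\sqrt k\le r\le\tau/8$. For larger $r$, Assumption 3 gives the same bound with an extra factor $e^h\le e^{r^2/32}$. Since $(r/\sqrt k)^k\le e^{Ck+r^2/32}$, we obtain
$$\mu(B(r))\le e^{Ck+r^2/16}\,\mu(B(\sqrt k))\qquad\text{for all }r>0. \tag{4}$$

### Preliminary lemmas

Define
$$\omega(z)=\sup_{y\in\mathcal M}\big(|z\cdot y|-|y|^2/4\big)\ge0 .$$
Let $\pi$ be the probability measure proportional to $e^{-|y|^2/8}\mu(dy)$. It does not depend on $z$.

**Lemma A.1.** *For all $t\ge0$, $\mathbb P(\omega(Z)>C(k+t))\le e^{-t}$. For every $z$,*
$$e^{|y|^2/8}\nu_z(dy)\le e^{2\omega(z)+Ck}\,\pi(dy). \tag{5}$$

*Proof.* Put $\Xi_r=\sup_{y\in\mathcal M\cap B(r)}|Z\cdot y|$. For $r\le\tau/4$, (3) and the Sudakov–Fernique inequality give $\mathbb E\,\Xi_r\le4r\sqrt k$.

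Now let $r>\tau/4$. By Assumption 3 and a packing argument, $\mathcal M$ is covered by at most $e^h$ balls of radius $\tau/4$ centered on $\mathcal M$. Consider one that meets $B(r)$. The supremum of $|Z\cdot y|$ over its intersection with $\mathcal M$ is $3r$-Lipschitz in $Z$. It has mean at most $Cr\sqrt k$, by the preceding estimate applied at its center. Concentration and a union bound give $\mathbb E\,\Xi_r\le Cr\sqrt h$.

Take $r_j=128\cdot2^j\sqrt{k+t}$ for $j\ge0$. In either case $\mathbb E\,\Xi_{r_j}\le r_j^2/32$, so
$$\sum_j\mathbb P(\Xi_{r_j}>r_j^2/16)\le\sum_je^{-r_j^2/2048}\le e^{-t}.$$
Outside these events, $|Z\cdot y|\le|y|^2/4$ whenever $|y|\ge r_0$, and $\omega(Z)\le r_0^2/16$.

For (5), note that
$$-\tfrac34|y|^2-\omega(z)\le z\cdot y-\tfrac12|y|^2\le-\tfrac14|y|^2+\omega(z). \tag{6}$$
The normalising constant of $\nu_z$ is therefore at least $e^{-\omega(z)-k}\mu(B(\sqrt k))$. By (4), that of $\pi$ is at most $e^{Ck}\mu(B(\sqrt k))$. ∎

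In particular, $\nu_z(e^{|y|^2/8})\le e^{2\omega(z)+Ck}$. Markov's inequality and integration of the tail give
$$\nu_z(|y|^4)\le C(k+\omega(z))^2. \tag{7}$$

Write $\nu_z=e^{-U}\mathrm{vol}$, so that $U(y)=\frac12|y-z|^2-\ln p_0(y)+\text{const}$. On the tangent space at $y$,
$$\operatorname{Hess}U=I-\langle z-y,\mathrm{II}_y\rangle-\operatorname{Hess}\ln p_0 .$$
The Gauss equation and (2) give $\|\mathrm{Ric}\|\le2k/\tau^2$. Hence
$$\|\mathrm{Ric}+\operatorname{Hess}U-I\|\le\beta(y):=\|\langle z,\mathrm{II}_y\rangle\|+\frac{|y|}\tau+\frac{3k}{\tau^2}. \tag{8}$$
Call $z$ *$\ell$-good* if
$$\omega(z)\le\ell\qquad\text{and}\qquad\nu_z\big(e^{(\tau^2\beta^2+|y|^2)/48}\big)\le e^\ell .$$

**Lemma A.2.** *For all $t\ge0$, $Z$ is $C(k+t)$-good with probability at least $1-2e^{-t}$.*

*Proof.* Fix $y$ and put $\zeta(y,Z)=\|\langle Z,\mathrm{II}_y\rangle\|$. This is at most twice the maximum of $|\langle Z,\mathrm{II}_y(v,v)\rangle|$ over a $1/4$-net of at most $9^k$ unit tangent vectors. Each inner product is a centered Gaussian of variance at most $\tau^{-2}$. Thus $\mathbb E\,e^{\tau^2\zeta^2/16}\le\sqrt2\cdot9^k$.

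By Fubini's theorem and Markov's inequality, $\pi(e^{\tau^2\zeta(\cdot,Z)^2/16})\le e^{Ck+t}$ with probability at least $1-e^{-t}$. Also,
$$(\tau^2\beta^2+|y|^2)/48\le\tau^2\zeta^2/16+|y|^2/8+k .$$
The claim now follows from Lemma A.1. ∎

**Lemma A.3.** *There is an absolute constant $c_0>0$ with the following property. If $z$ is $\ell$-good and $k\le\ell\le c_0\tau^2$, then $\|J(z)-P\|\le C\sqrt\ell/\tau$.*

*Proof.* Write $\nu=\nu_z$ and $\delta=\sqrt\ell/\tau$. Goodness gives
$$\nu(|y|\ge r)\le e^{\ell-r^2/48},\qquad\nu(|y|^4)\le C\ell^2. \tag{9}$$
For $\lambda>0$ and $0<q\le1$ we have $\lambda\beta\le q\tau^2\beta^2/48+12\lambda^2/(q\tau^2)$. Jensen's inequality with $q=\min(1,\lambda/(\tau\sqrt\ell))$ yields
$$\nu(e^{\lambda\beta})\le e^{13\lambda\delta+12\lambda^2/\tau^2}. \tag{10}$$
Letting $\lambda\to0$ gives $\nu(\beta)\le13\delta$.

Fix a unit vector $v\in\mathbb R^d$ and let $f(y)=v\cdot y$ on $\mathcal M$. Then $\nabla f=P_yv$ and $v^\top J(z)v=\operatorname{Var}_\nu f$. Let $L=\Delta_{\mathcal M}-\nabla U\cdot\nabla$ and $T_s=e^{sL}$. Let $Y_s$ be the stationary diffusion with generator $L$ and initial law $\nu$.

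*Step 1: decay of gradients.* Bochner's formula [12] and (8) give
$$(L-\partial_s)|\nabla T_sf|^2\ge2(1-\beta)|\nabla T_sf|^2 .$$
By Itô's formula, the process
$$u\longmapsto e^{-2\int_0^u(1-\beta(Y_r))\,dr}\,|\nabla T_{s-u}f|^2(Y_u)$$
is a bounded submartingale on $[0,s]$. Compare its expectations at the two endpoints. Cauchy–Schwarz, Jensen's inequality in time, stationarity and (10) give
$$\nu(|\nabla T_sf|^2)\le e^{-2s}\,\nu(e^{4s\beta})^{1/2}\,\nu(|\nabla f|^4)^{1/2}\le e^{-2s+\psi(s)}\,\nu(|\nabla f|^4)^{1/2}, \tag{11}$$
where $\psi(s)=26\delta s+96s^2/\tau^2$.

Put $s_*=\tau^2/200$ and $g=T_{s_*}f$. If $c_0$ is small, then $\psi(s)\le s$ on $[0,s_*]$, and so $e^{\psi(s)}\le1+\psi(s)e^s$ there. Therefore
$$\operatorname{Var}_\nu f-\operatorname{Var}_\nu g=2\int_0^{s_*}\nu(|\nabla T_sf|^2)\,ds\le(1+C\delta)\,\nu(|\nabla f|^4)^{1/2}. \tag{12}$$

*Step 2: the remaining variance.* By (11), $\nu(|\nabla g|^2)\le e^{-\tau^2/200}$. Since $T_s$ contracts $L^4(\nu)$, (9) gives $\nu(g^4)\le C\ell^2$.

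Let $r=\tau/100$ and $E=\Phi(B_k(r))$, and let $g_E$ be the $\nu$-average of $g$ on $E$. By (6), the density of $\nu$ in the chart varies on $B_k(r)$ by a factor of at most $e^{3r^2+C\ell}$. A Euclidean ball of radius $r$ has Poincaré constant at most $r^2$ in every dimension [20]. Comparing $\nu$ with Lebesgue measure in the chart, we get
$$\int_E(g-g_E)^2\,d\nu\le4r^2e^{3r^2+C\ell-\tau^2/200}.$$
By (9), $\nu(E^c)\le e^{\ell-r^2/48}\le\frac12$, so $g_E^4\le2\nu(g^4)$. Cauchy–Schwarz gives
$$\int_{E^c}(g-g_E)^2\,d\nu\le C\ell\,e^{\ell/2-r^2/96}.$$
For small $c_0$, both bounds are at most $C\tau^2e^{-c'\tau^2}\le C\delta^2$, with $c'>0$ absolute. Together with (12), this proves
$$v^\top J(z)v\le(1+C\delta)\,\nu(|P_yv|^4)^{1/2}+C\delta^2 .$$
In particular, $J(z)\preceq(1+C\delta)I$. If $v$ is normal at $0$, then $|P_yv|\le2|y|/\tau$. Hence $\|QJ(z)Q\|\le C\delta^2$.

*Step 3: the lower bound in tangent directions.* Let $v$ be tangent at $0$. By (2) and (9), $\nu(|\nabla f|^2)\ge1-C\delta^2$. Since $\operatorname{Hess}f=\langle v,\mathrm{II}_y\rangle$, the integrated Bochner formula gives
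$$\nu((Lf)^2)=\nu\big(\|\operatorname{Hess}f\|_F^2+(\mathrm{Ric}+\operatorname{Hess}U)(\nabla f,\nabla f)\big)\le\frac k{\tau^2}+1+\nu(\beta)\le1+C\delta .$$
Integration by parts and Cauchy–Schwarz give $\nu(|\nabla f|^2)^2\le\operatorname{Var}_\nu f\cdot\nu((Lf)^2)$. Thus $\operatorname{Var}_\nu f\ge1-C\delta$, and $\|PJ(z)P-P\|\le C\delta$.

Finally, $J(z)$ is positive semidefinite, so
$$\|PJ(z)Q\|^2\le\|PJ(z)P\|\,\|QJ(z)Q\|\le C\delta^2 .\qquad∎$$

### Proof of Theorem 5.1

The tail bound follows from Lemmas A.2 and A.3 with $\ell=C(k+t)$, once $c$ is small enough that $\ell\le c_0\tau^2$.

Integrating this tail up to $t=c^2\tau^2$ contributes at most $Ck^2/\tau^4$ to the fourth moment. The remaining event has probability at most $Ce^{-c^2\tau^2}$. By (7), we always have $\|J(Z)-P\|\le C(k+\omega(Z))$. By Cauchy–Schwarz and Lemma A.1, that event contributes at most $Ck^4e^{-c^2\tau^2/2}\le Ck^2/\tau^4$, since $k\le\tau^2$. ∎

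### Proof of Theorem 5.2

Put $\rho(z)=m(z)-Pz$ and $D=\nabla\rho=J-P$. The score is $\rho(z)-Qz$, and $b=\mathbb E\rho(Z)$.

**Part (a).** We must bound the matrix $R$ with columns $\rho(Z_i)-b$. Let $Z_i'$ be independent copies of the $Z_i$, and put $Z_i(\varphi)=Z_i\sin\varphi+Z_i'\cos\varphi$. For each $\varphi$, the vector $Z_i(\varphi)$ and its derivative $\dot Z_i(\varphi)$ are independent standard Gaussians. Writing $\mathbb E'$ for expectation over the copies,
$$R=\mathbb E'\int_0^{\pi/2}\big[D(Z_i(\varphi))\,\dot Z_i(\varphi)\big]_{i\le K}\,d\varphi .$$

Let $t=k+\ln K$. By Theorem 5.1, we can choose $\delta=C\sqrt t/\tau$ so that $\mathbb P(\|D(Z)\|>\delta)\le Ce^{-4t}$. Split $D=D_1+D_2$, where $D_1=D\,1_{\{\|D\|\le\delta\}}$, and split $R=R_1+R_2$ accordingly. By Jensen's and Minkowski's inequalities, for any matrix norm and any $p\ge1$, the $L^p$ norm of $R_j$ is at most $\pi/2$ times that of
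$$A_j=[D_j(Z_i)Z_i']_{i\le K}.$$

Conditionally on the $Z_i$, for unit vectors $u,w$ the variable $u^\top A_1w$ is a centered Gaussian of variance at most $\delta^2$. The norm $\|A_1\|$ is at most twice the largest absolute value among $9^{d+K}\le81^K$ such variables. Its $L^{2K}$ norm is therefore at most $C\delta\sqrt K$. By Markov's inequality,
$$\mathbb P(\|R_1\|>C\delta\sqrt K)\le e^{-2K}\le e^{-t}.$$

For the other part, Cauchy–Schwarz and the moment bound in Theorem 5.1 give
$$\mathbb E\|A_2\|_F^2\le Kd\,\mathbb E\|D_2(Z)\|^2\le CKd\,\delta^2e^{-2t}\le CK\delta^2e^{-t}.$$
Hence $\mathbb P(\|R_2\|>\delta\sqrt K)\le Ce^{-t}$. This proves (a).

**Part (b).** Given $Z$, let $Y,Y'$ be independent samples from $\nu_Z$. Then $b=\mathbb EY$. By (7) and Lemma A.1, $\mathbb E|Y|^4\le Ck^2$.

*The tangential component.* Let $v$ be a unit tangent vector at $0$, and let $f(y)=v\cdot y$. We have $\nu_z(Lf)=0$, where
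$$Lf(y)=v\cdot H(y)+P_yv\cdot(z-y)+v\cdot\nabla\ln p_0(y).$$
Averaging over $Z$ and using $\mathbb EZ=0$ gives
$$v\cdot(b-\nabla\ln p_0(0))=\mathbb E[Q_Yv\cdot Q_YY]+\mathbb E[Q_Yv\cdot H(Y)]-\mathbb E[Q_Yv\cdot Z]+\mathbb E\big[v\cdot(\nabla\ln p_0(Y)-\nabla\ln p_0(0))\big].$$
We show that each term is $O(k^{3/2}/\tau^2)$.

For the first two, use $|Q_Yv|\le2|Y|/\tau$, $|Q_YY|\le|Y|^2/(2\tau)$ and $|H|\le k/\tau$.

For the third, the $z$-derivative of a posterior expectation is its posterior covariance with $y$. Gaussian integration by parts and (2) therefore give
$$|\mathbb E[Q_Yv\cdot Z]|=|\mathbb E[Q_Yv\cdot(Y-Y')]|\le\tau^{-2}\,\mathbb E\big[|Y|\,|Y-Y'|^2\big].$$

For the fourth, regard $\nabla\ln p_0$ as a map from $\mathcal M$ to $\mathbb R^d$. Its derivative is $\operatorname{Hess}\ln p_0+\mathrm{II}(\cdot,\nabla\ln p_0)$, which has norm at most $2k/\tau^2$. Thus $|\nabla\ln p_0(y)-\nabla\ln p_0(0)|\le4k|y|/\tau^2$ for $|y|\le\tau/2$. For larger $|y|$, the same bound follows directly from Assumption 2.

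We conclude that
$$|Pb-\nabla\ln p_0(0)|\le Ck^{3/2}/\tau^2 .$$
Also $|Qb|\le\mathbb E|Y|^2/(2\tau)$ by (2). Hence $|b|\le Ck/\tau$.

*The normal component.* By the Gaussian Poincaré inequality and Theorem 5.1, $\|\operatorname{Cov}\rho(Z)\|\le Ck/\tau^2$. Since
$$\operatorname{Cov}Y=\mathbb EJ(Z)+\operatorname{Cov}(PZ+\rho(Z)),$$
we obtain $\|\operatorname{Cov}Y-2P\|\le C\sqrt k/\tau$.

For a symmetric operator $A$ on the tangent space, diagonalisation and (2) give $|\sum_{i,j}A_{ij}\mathrm{II}_0(e_i,e_j)|\le k\|A\|/\tau$. Assumption 4 now yields
$$Qb=\tfrac12\,\mathbb E\,\mathrm{II}_0(PY,PY)+O(k^{3/2}/\tau^2)=H(0)+\tfrac12\,\mathrm{II}_0(Pb,Pb)+O(k^{3/2}/\tau^2).$$
The middle term has norm at most $Ck^2/\tau^3\le Ck^{3/2}/\tau^2$. ∎

### Proof of Theorem 5.3

Put $N=d-k$. We use the following standard fact ([21], together with the Gaussian singular value bounds in [19]). Let $\Gamma$ be an $N\times(K-1)$ standard Gaussian matrix, with $K\to\infty$ and $N/K\to\gamma<1$. Let $w_1\ge\dots\ge w_N$ be the eigenvalues of $\Gamma\Gamma^\top/K$. Then, in probability, their empirical distribution tends to $\mathrm{MP}_\gamma$, and
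$$w_1\to\lambda_+,\qquad w_N\to\lambda_-,\qquad\max_{i<N}(w_i-w_{i+1})\to0. \tag{13}$$
The last limit follows from the other assertions, because the support of $\mathrm{MP}_\gamma$ is the whole interval $[\lambda_-,\lambda_+]$.

We have $\mathbb E\|\hat S-S\|_F^2\le\varepsilon^2$. By Theorem 5.2(a) and Weyl's inequality, it suffices to find the limiting gaps of $S_0=(b\mathbf 1^\top-QG)/\sqrt K$. Multiply $S_0$ on the right by an orthogonal matrix with first column $\mathbf 1/\sqrt K$. This shows that
$$S_0S_0^\top=aa^\top+W,\qquad a=b-Q\xi/\sqrt K .$$
Here $\xi$ is a standard Gaussian vector. The matrix $W$ is independent of $\xi$, vanishes on the tangent space, and has the law of $\Gamma\Gamma^\top/K$ on the normal space.

By interlacing, the eigenvalues $\Lambda_i$ of $S_0S_0^\top$ satisfy
$$\Lambda_1\ge w_1\ge\Lambda_2\ge\dots\ge\Lambda_N\ge w_N\ge\Lambda_{N+1}\ge0=\Lambda_{N+2}.$$
By (13), $\Lambda_2\to\lambda_+$ and $\Lambda_N\to\lambda_-$. All singular value gaps other than those with indices $1$, $N$ and $N+1$ tend uniformly to zero. The gaps with indices $N$ and $N+1$ have a sum tending to $1-\sqrt\gamma>0$. So the output is $d-1$, $k$ or $k-1$ with probability tending to one. If $|b|\to\infty$, then $\Lambda_1\ge|a|^2\to\infty$, and the first gap is the largest.

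Now suppose that $|Pb|^2\to\alpha$ and $|Qb|^2\to\theta$. Then $|Pa|^2\to\alpha$ and $|Qa|^2\to\theta+\gamma$ in probability. For fixed $\lambda>0$ outside $[\lambda_-,\lambda_+]$, we claim that
$$F_K(\lambda):=a^\top(\lambda-W)^{-1}a\longrightarrow F(\lambda)\quad\text{in probability}.$$
The tangential part is $|Pa|^2/\lambda$. If $\gamma=0$, the normal part converges because $\|W-Q\|\to0$. If $\gamma>0$, orthogonal invariance of $W$ lets us replace the direction of $Qa$ by an independent uniform unit vector in the normal space. As $N\to\infty$, the quadratic form in that vector concentrates around the normalised trace, which proves the claim.

Outside the spectrum of $W$, the eigenvalues of $W+aa^\top$ are the solutions of $F_K(\lambda)=1$, and $F_K$ decreases between its poles. Thus, almost surely:

- for $\lambda>w_1$, we have $\Lambda_1>\lambda$ exactly when $F_K(\lambda)>1$;
- for $0<\lambda<w_N$, we have $\Lambda_{N+1}>\lambda$ exactly when $F_K(\lambda)>1$.

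On each of the intervals $(0,\lambda_-)$ and $(\lambda_+,\infty)$, the function $F$ is strictly decreasing or identically zero. It follows that $\Lambda_1\to s_+^2$ and $\Lambda_{N+1}\to s_-^2$ in probability. The three gaps therefore converge to $\Delta_{d-1}$, $\Delta_k$ and $\Delta_{k-1}$. ∎

### Proof of Corollary 5.4

By Theorem 5.2(b), $b-H(0)\to0$. If $\eta=\infty$, Theorem 5.3 applies directly. Otherwise $\alpha=0$ and $\theta=\eta^2$. Then $F\le0$ on $(0,\lambda_-)$, so $s_-=0$ and $\Delta_{d-1}-\Delta_k=s_+-2$.

Since $\lambda_+<4$, this difference has the sign of $F(4)-1$. The formula for the Stieltjes transform of $\mathrm{MP}_\gamma$ [21] gives
$$F(4)=\frac{2(\eta^2+\gamma)}{3+\gamma+\sqrt{(1-\gamma)(9-\gamma)}}.$$
This is increasing in $\eta$ and equals one at $\eta=\eta_\gamma$. ∎

### Proof of Theorem 5.5

Centering is right multiplication by the projection $\Pi=I-\mathbf 1\mathbf 1^\top/K$, which annihilates $b\mathbf 1^\top$. The nonzero singular values of $QG\Pi/\sqrt K$ have the law of $\sqrt{w_1},\dots,\sqrt{w_N}$.

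With probability $1-o(1)$, the smallest of these is at least $0.48$, and consecutive ones differ by at most $0.02$. This holds uniformly over $1\le N\le K/4$, since any sequence has a subsequence along which $N/K$ converges and (13) applies.

Choose $c$ so that the error in Theorem 5.2(a) is at most $1/20$. By Markov's inequality, $\|\hat S-S\|\le1/20$ with probability at least $1-400\varepsilon^2$. On all these events, each singular value of $\hat S\Pi$ is within $0.1$ of the corresponding singular value of $QG\Pi/\sqrt K$. The gap with index $N$ is then at least $0.28$, and every other gap is at most $0.22$. ∎

### Proof of Theorem 5.6

Inside $\mathbb R^{2n}\subset\mathbb R^d$, take
$$\mathcal M_1=\mathbb S^{2n-1}(\sqrt2\,\tau),\qquad\mathcal M_2=\mathbb S^{n-1}(\tau)\times\mathbb S^{n-1}(\tau).$$
Both have reach at least $\tau$, and Assumption 2 is trivial. Assumption 3 holds with $h=Cn$ by the usual covering bound for spheres. On a sphere of radius $r$, the remainder in Assumption 4 equals $|y-x|^4/(8r^3)\le|y-x|^3/(4r^2)$. This bound passes to products.

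We first show that the denoiser of a sphere is nearly linear. Let $X$ be uniform on the sphere of radius $r$ in $\mathbb R^n$, and let $V$ be $X$ plus standard Gaussian noise. Put $\kappa=r|V|$. Then
$$\mathbb E[X\mid V]=rA(\kappa)\,V/|V|,$$
where $A(\kappa)$ is the mean of the first coordinate $u$ on the unit sphere under the law proportional to $e^{\kappa u}$. The function $A$ is nonnegative and increasing, since $A(0)=0$ and $A'$ is a variance.

On the unit sphere, $\Delta u=-(n-1)u$ and $|\nabla u|^2=1-u^2$. Integration by parts gives
$$(n-1)A(\kappa)=\kappa\,\mathbb E_\kappa(1-u^2)\le\kappa\,(1-A(\kappa)^2).$$
Multiply by $A(\kappa)$, average over $V$, and put $q=\mathbb EA(\kappa)^2$. Since $\kappa A$ is increasing and $1-A^2$ is decreasing, Chebyshev's association inequality gives
$$(n-1)q\le\mathbb E[\kappa A(\kappa)]\,(1-q)=r^2(1-q).$$
Here we used $\mathbb E[\kappa A(\kappa)]=\mathbb E[X\cdot V]=r^2$. Hence $q\le r^2/(n-1+r^2)$, and
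$$\mathbb E\Big|\mathbb E[X\mid V]-\frac{r^2}{n+r^2}V\Big|^2=r^2q-\frac{r^4}{n+r^2}\le\frac{r^4}{(n-1+r^2)(n+r^2)}\le\frac{2r^4}{n^2}.$$
By rotation invariance, the same bound holds conditionally on any value of $X$.

Apply this to $\mathcal M_1$, with $(n,r^2)$ replaced by $(2n,2\tau^2)$, and to each factor of $\mathcal M_2$. In both cases the linear map is multiplication by $\tau^2/(n+\tau^2)$ on $\mathbb R^{2n}$, and the total squared error is at most $4\tau^4/n^2$. Both denoisers ignore the remaining $d-2n$ coordinates and vanish in them. The score is the denoiser minus the identity, so one linear score model is $(2\tau^2/n)$-accurate for both distributions. Undoing the rescaling gives $\varepsilon=2\tau^2/(n\sigma^2)$. ∎
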